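# The (c,d) class of a glass: extensive entropies of the continuous random energy model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanel and Thurner sort entropies $S_g=\sum_i g(p_i)$ by two exponents $(c,d)$, liken these to critical exponents, and place complex systems at $0<c<1$. We ask whether an ordinary Gibbs state can lie in such a class, and what $d$ then measures. We answer this for the continuous random energy model. Its variance profile is assumed positive and continuous, with a power-law condition at the finest scales that every analytic profile satisfies. A state is assigned to $(c,d)$ if an entropy of that class is extensive, meaning comparable to the system size in probability. Below the freezing temperature $T_f$ we find $c=T/T_f$. If freezing is gradual, then $d=-\alpha$, where $\alpha$ is the specific-heat exponent. If it is abrupt, then $d$ can take any value in $[0,1]$ and is not determined by the limiting free energy. The class is $(1,2-\alpha)$ at $T_f$ and $(1,1)$ above $T_f$. Every class with $0<c<1$ and $d\ge0$ occurs. The proof determines, up to constant factors, the mean number of low-lying states in an energy window that grows with the system.

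---

A glass of random-energy type loses its Boltzmann-Gibbs entropy at a positive temperature. Below that temperature all $2^N$ states keep a positive weight, yet $-\sum_i p_i\ln p_i$ stays of order one. Generalized entropies were designed to restore extensivity where it fails, so it is natural to ask which of them does so here.

Hanel and Thurner [1] consider $S_g=\sum_i g(p_i)$ with $g$ continuous and concave on $[0,1]$ and $g(0)=0$. We take $g>0$ near $0$. Their scaling laws imply that a function of class $(c,d)$, $0<c\le1$, has the form

$$g(p)=p^{c}L(\ln 1/p),\qquad \lim_{x\to\infty}\frac{L(zx)}{L(x)}=z^{d}\quad(z>0). \tag{1}$$

For equiprobable states the extensive class follows from the growth of phase space [2]. Extensive entropies have also been found for specially correlated binary variables [3], for blocks of quantum chains [4], and for prescribed distributions of the weights [5]. Here the weights are the Boltzmann factors of a standard disordered Hamiltonian, the continuous random energy model [6,7].

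The value $c=T/T_f$ can be anticipated from the Poisson-Dirichlet statistics of the largest weights [8]. The exponent $d$ cannot, because it is set by states whose excitation energy diverges with $N$. For a constant variance profile such states are well understood [9–13]. For varying profiles, earlier work treats the ground-state energy [14] and, in certain regimes, the limiting process of extremes [15]. To our knowledge it contains neither the estimates of Section II for general profiles nor the classification of Section III. All proofs are in the Supplementary Information (SI).

## I. The model

The states $i$ are the leaves of a binary tree with $N$ levels, numbered from the leaves to the root. Fix a continuous profile $a:[0,1]\to(0,\infty)$ and set

$$A(x)=\int_0^x a,\qquad \theta^2=2\ln2,\qquad \tau_k=\theta^2NA(k/N).$$

Edges at level $k$ carry independent centered Gaussian variables of variance $\sigma_k^2=\tau_k-\tau_{k-1}$. The energy $E_i$ is minus their sum along the path to $i$. With $\beta=1/T$ we write

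$$u_i=E_i-\min_jE_j,\qquad Z(\beta)=\sum_ie^{-\beta u_i},\qquad p_i=\frac{e^{-\beta u_i}}{Z(\beta)}.$$

The known free energy [7] gives the thermodynamic entropy per level,

$$s(T)=\ln2\,\max_{0\le x\le1}\left(x-\frac{A(x)}{T^2}\right). \tag{2}$$

It vanishes exactly for $T\le T_f$, where $T_f^2=\inf_x A(x)/x$. We choose units with $T_f=1$, so that $A(x)\ge x$ and $a(0)\ge1$.

**Condition (R).** One of the following holds, and defines an exponent $\kappa$:

- $a(0)>1$. Then $\kappa=0$.
- Near $0$, $a$ is nondecreasing and $a(x)-1\asymp x^\kappa$, with $0<\kappa<\infty$.
- Near $0$, $a=1$. Then $\kappa=\infty$.

Here $\asymp$ means equality up to constant factors. Every analytic profile satisfies (R).

We call freezing *gradual* if $A(x)>x$ on $(0,1]$, which forces $0<\kappa<\infty$. We call it *abrupt* if $A(x_0)=x_0$ for some $x_0>0$. In the gradual case $A(x)-x\asymp x^{1+\kappa}$. Equation (2) therefore gives, as $T\downarrow1$,

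$$s(T)\asymp(T-1)^{1-\alpha},\qquad \alpha=\begin{cases}-1/\kappa&\text{gradual},\\ 0&\text{abrupt}.\end{cases} \tag{3}$$

This $\alpha$ is the usual specific-heat exponent.

For random quantities, $Y_N\asymp y_N$ means that for every $\delta>0$ there is a $C$ such that $C^{-1}\le Y_N/y_N\le C$ with probability at least $1-\delta$, for all large $N$. We call $S_g$ *extensive* if $S_g\asymp N$.

## II. Asymptotic properties of the low-lying spectrum

Assume (R). The spectrum has two energy scales $r\le\ell$,

$$r=N^{\kappa/(2\kappa+1)},\qquad \ell=N^{1/(2-\alpha)}, \tag{4}$$

with $r=\sqrt N$ for $\kappa=\infty$. They coincide for gradual freezing. For abrupt freezing, $\ell=\sqrt N$.

The first property concerns the mean number of states $n(u)=\mathbb E\,\#\{i:u_i\le u\}$. For some $\varepsilon>0$,

$$n(u)\asymp\min(1+u,r)\,e^{u}\qquad(0\le u\le\varepsilon\ell), \tag{5}$$

uniformly in $N$. Beyond this window, $n(u)e^{-u}$ is cut off at least exponentially on the scale $\ell$ (SI, Theorems 2 and 3).

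The second property concerns typical samples. At the freezing point (SI, Theorem 3),

$$Z(1)\asymp r\ell. \tag{6}$$

The upper bounds come from an inequality for the microcanonical inverse temperature $(\ln n)'$ which holds at every finite $N$ (SI, Theorem 1). Neither bound requires the asymptotics of the ground-state energy of the full tree.

## III. Classification of Gibbs states

Let $T<1$, $c=T$ and $d>-1$. Then $p_i^c$ is of order $e^{-u_i}$, which cancels the exponential growth in (5). The entropy comes from states with $u_i$ of order $\ell$, and

$$S_g\asymp r\ell\,L(\ell).$$

Extensivity thus requires $r\ell^{1+d}=N$. At $T=1$ and $c=1$ the normalization (6) removes the factor $r\ell$, and the requirement becomes $\ell^d=N$.

Theorem 4 in the SI makes this precise. **Under (R), an entropy of the form (1) is extensive if and only if $g(p)\asymp p^c(\ln1/p)^d$ as $p\to0$, with $(c,d)$ as in Table 1.**

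| temperature | freezing | $c$ | $d$ |
|---|---|---|---|
| $T>T_f$ | either | $1$ | $1$ |
| $T=T_f$ | either | $1$ | $2-\alpha$ |
| $0<T<T_f$ | gradual | $T/T_f$ | $-\alpha=1/\kappa$ |
| $0<T<T_f$ | abrupt | $T/T_f$ | $1/(2\kappa+1)$ |

*Table 1. The class of the Gibbs state under condition (R).*

In particular, the entropy of [1] built from $\sum_i\Gamma(1+d,1-c\ln p_i)$ is extensive for exactly these exponents.

## IV. Special cases of variance profiles

- For $a=1$ the model is the directed polymer on a tree. Its frozen phase has class $(T/T_f,0)$, so Tsallis entropy with $q=T/T_f$ is extensive.

- For $a=1+x^{\kappa}$ freezing is gradual and $d=1/\kappa$. Together with the previous example, this realizes every class with $0<c<1$ and $d\ge0$.

- There are two nondegenerate situations: $a(0)>1$, and gradual freezing with $\kappa=1$. They have different spectra, with $Z(1)\asymp N^{1/2}$ and $Z(1)\asymp N^{2/3}$ respectively. Both have $d=1$ below $T_f$, the class of Shafee's entropy $\sum_ip_i^c\ln(1/p_i)$ [16].

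- For analytic profiles the frozen phase has $d\in\{0,1,\frac12,\frac13,\dots\}$.

- At $T_f$ the class is $(1,2)$ for abrupt freezing and $(1,2+1/\kappa)$ for gradual freezing. In [1] such classes are associated with stretched exponentials.

## V. A note on the free energy

Consider the family

$$A(x)=x+\tfrac12x^{1+\kappa}(1-x),\qquad 0\le\kappa<\infty,$$

together with $A(x)=x$. All these functions have the same greatest convex minorant, namely $x$. By [7] the models have the same limiting free energy at every temperature. Yet their frozen phases have $d=1/(2\kappa+1)$, which ranges over all of $[0,1]$. The second exponent therefore separates glasses with identical bulk thermodynamics.

## VI. Discussion

For gradually freezing models, the analogy between $(c,d)$ and critical exponents drawn in [1] becomes an identity. The exponent $\alpha$ is defined just above $T_f$, but it can be read off from the Gibbs weights at any fixed temperature $0<T<T_f$, as $\alpha=-d$.

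All the models have $2^N$ states. This does not conflict with [2], where the states are equiprobable. The class here reflects how unevenly the weight is spread.

We evaluate $S_g$ on the Gibbs distribution and do not claim that maximizing $S_g$ produces it. We determine the order of $S_g$, but not a limit law for $S_g/N$. The proofs use the tree structure and make no statement about short-range spin glasses.

---

# Supplementary Information

Constants $C$ may change from line to line and never depend on $N$. The variances $\sigma_k^2$ are bounded above and below uniformly. We write $P_t$ for convolution with a centered Gaussian of variance $t$.

Three published results on the model are used. For the first two, put independent standard Gaussians $\xi$ on the edges of a binary tree. Let $V_j$ be the sum of $\theta^2-\theta\xi$ over the first $j$ edges of a path from the root. Let $W_j=\sum e^{-V_j}$, summed over the vertices at depth $j$. This is a martingale of mean one.

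- **(I1)** [9, Theorem 3] $\mathbb E\min V_m=\frac32\ln m+O(1)$.
- **(I2)** [10, Theorem 1.1] $\sqrt m\,W_m$ converges in probability to an almost surely finite and positive limit.
- **(I3)** [7, with Gaussian concentration] In probability,
$$N^{-1}\ln\sum_ie^{-\beta E_i}\to\varphi(\beta)=\ln2\int_0^1f\big(\beta\sqrt{\hat a(x)}\big)\,dx.$$
Here $\hat a$ is the derivative of the greatest convex minorant of $A$. The function $f(y)$ equals $1+y^2$ for $y\le1$ and $2y$ for $y\ge1$.

## Proposition 1

Give leaf $i$ the score $-E_i+\lambda G_i$, where $\lambda\ge0$ and the $G_i$ are independent standard Gumbel variables. Let $M_k$ be the largest score in a subtree with $k$ levels, counting only the edges of that subtree.

Let $F_k$ be the distribution function of $M_{k-1}$ plus an independent level-$k$ edge variable. Then $M_k$ has distribution function $F_k^2$, and $F_{k+1}=P_{\sigma_{k+1}^2}(F_k^2)$. This is the recursion of [6]. Define in addition

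$$w_N=1,\qquad w_{k-1}=2P_{\sigma_k^2}(F_kw_k). \tag{7}$$

Call a function $f$ *upcrossing* if there are no $x<x'$ with $f(x)>0>f(x')$.

**Proposition 1.**

(i) The $F_k$ and $w_k$ are smooth, positive, nondecreasing and log-concave.

(ii) Given that a fixed subtree with $k$ levels has $M_k=x$, it contains the best leaf with probability $2^{k-N}w_k(x)$. For $\lambda=0$ and $u\ge0$ we have $w_0(u)=n(u)$, and $n(0)=1$.

(iii) If $f$ is upcrossing and grows at most exponentially, then $P_tf$ is upcrossing.

*Proof.* (i) The distribution function of $\lambda G$ is log-concave. Products and Gaussian convolutions preserve log-concavity, by Prékopa's theorem. The other properties are immediate.

(ii) The subtree contains the best leaf exactly when it beats the independent sibling branch at each higher level. Integrating over the edges above it gives (7). For $\lambda=0$, a leaf with a bonus $u\ge0$ beats all the others exactly when $u_i\le u$. The ground state is almost surely unique, so $n(0)=1$.

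(iii) This is the classical variation-diminishing property. If $f$ takes both signs, there is an $x_*$ with $yf(x_*+y)\ge0$ for all $y$. Then

$$e^{z^2/2t}P_tf(x_*+z)=(2\pi t)^{-1/2}\int f(x_*+y)\,e^{zy/t-y^2/2t}\,dy$$

is nondecreasing in $z$. ∎

Apply (iii) to $h^*-zh$ for every real $z$. It follows that if $h>0$ and $h^*/h$ is nondecreasing, then so is $P_th^*/P_th$.

## Theorem 1 and proof

**Theorem 1.** For every positive continuous profile with $T_f=1$ there is a constant $b$ with the following property. For all $N$, all $T\in[1,2]$, and all $u\ge0$ with $y:=u+1-NTs(T)>0$,

$$(\ln n)'(u)\le\frac1T+q(y),\qquad q(y)=\frac1y+\frac b{y^{3/2}}.$$

*Proof.* Take $\lambda=0$. Put $\gamma=1/T$ and $x_k=NTs(T)+\gamma\tau_k$.

*Step 1: the effect of one level.* By (2), $k\ln2-\gamma^2\tau_k/2\le Ns(T)$. Hence

$$2^k\exp\big(\gamma^2\tau_k/2-\gamma(x_k+z)\big)\le e^{-\gamma z}.$$

Now $F_k$ is the distribution function of a maximum of $2^{k-1}$ centered Gaussians of variance $\tau_k$. Union bounds for its tail and its density give

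$$1-F_k(x_k+z)\le\tfrac12e^{-\gamma z},\qquad F_k'(x_k+z)\le Ce^{-\gamma z}.$$

In particular $M_{k-1}\le x_{k-1}$ with probability at least $1/4$. This includes $k=1$, where $M_0=0$. An edge variable is below $-1$ with probability bounded away from zero, so $F_k(x_k-1)\ge1/C$. The function $\Phi_k(y)=F_k(x_k-1+y)$ therefore satisfies

$$(\ln\Phi_k)'(y)\le Ke^{-y/2}\qquad(y\ge0), \tag{8}$$

with $K$ depending only on the profile.

Set $h_k(y)=e^{-\gamma y}w_k(x_k-1+y)$. Completing the square in (7) gives

$$h_{k-1}=\text{const}\cdot P_{\sigma_k^2}(\Phi_kh_k). \tag{9}$$

*Step 2: induction.* We show that $(\ln h_k)'\le q$ on $(0,\infty)$ for every $k$. The case $k=0$ is the theorem. The case $k=N$ holds because $(\ln h_N)'=-\gamma$.

Assume the bound for $k$. For $0\le t\le\sigma_k^2$ let $\rho(t,y)=\partial_y\ln P_t(\Phi_kh_k)(y)$. It solves

$$\rho_t=\tfrac12\rho_{yy}+\rho\rho_y.$$

It is continuous up to $t=0$, and nonincreasing in $y$ by log-concavity. So it is bounded above for $y\ge0$. We compare it with

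$$Q=q+v+\frac y{t_0-t},\qquad v=K\Big(1-\frac t{\sigma_k^2}\Big)e^{-y/2},\qquad t_0\ge\sigma_k^2+1.$$

Direct calculation gives

$$\tfrac12q''+qq'=-\tfrac58by^{-7/2}-\tfrac32b^2y^{-4}.$$

Also $(qv)_y\le0$, $vv_y\le0$ and $(y(q+v))_y\le v$. The two terms $y/(t_0-t)^2$ cancel, and we obtain

$$\tfrac12Q_{yy}+QQ_y-Q_t\le-\tfrac58by^{-7/2}+K\big(\tfrac98+\sigma_k^{-2}\big)e^{-y/2}<0. \tag{10}$$

The last inequality holds for all $y>0$ once $b$ is large enough, depending only on the profile.

By (8) and the induction hypothesis, $\rho<Q$ at $t=0$. Moreover $Q\to\infty$ as $y\to0$ or $y\to\infty$, uniformly in $t$. If $\rho$ ever reached $Q$, there would be a first contact at an interior point. There $\rho=Q$, $\rho_y=Q_y$, $\rho_{yy}\le Q_{yy}$ and $\rho_t\ge Q_t$, contradicting (10). Thus $\rho<Q$ throughout. Setting $t=\sigma_k^2$ and letting $t_0\to\infty$ gives the bound for $k-1$. ∎

## Theorem 2 and proof

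**Theorem 2.** Assume (R) and put $J(u)=n(u)e^{-u}/\min(1+u,r)$. For large $N$,

$$J(u')\le C(1+u'/\ell)\,J(u)\qquad(0\le u\le u'), \tag{11}$$

$$n(u)\le C\min(1+u,r)\,e^{u-u/(4\ell)}\qquad(u\ge0). \tag{12}$$

*Proof.* *Step 1: energies up to order $r$.* Integrate Theorem 1 at $T=1$, where $y=1+u$. This gives

$$\frac{n(u')e^{-u'}}{1+u'}\le e^{2b}\,\frac{n(u)e^{-u}}{1+u}.$$

So (11) holds if $r=\ell$. In general it holds for $1+u'\le Br$, with any fixed $B$.

*Step 2: the plateau.* It remains to prove (11) for abrupt freezing with $\kappa<\infty$, in the range $1+u\ge Br$. The two ranges can then be chained. We keep the notation of the previous proof, with $T=1$.

Let $D_k=\tau_k/2-k\ln2$. By (R) and $r^{2\kappa+1}=N^\kappa$, there are $\varepsilon,\eta>0$ such that for $k\le m:=\lfloor\varepsilon N\rfloor$,

$$D_k\ge\eta r(k/r^2)^{1+\kappa}\ge\eta(k/r-r).$$

The union bound gives $1-\Phi_k(y)\le2e^{-y-D_k}$ for all real $y$.

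Define $\hat h(y)=ye^{-2b/\sqrt y}$ for $y>0$, and $\hat h(y)=0$ otherwise. Since $(\ln\hat h)'=q$, the ratio $\hat h/h_m$ is nondecreasing. Let $R_k$ be a centered Gaussian walk with step variances $\sigma_k^2$, and put

$$h^*(y)=\mathbb E\Big[\hat h(y+R_m)\prod_{k=1}^m\Phi_k(y+R_k)\Big].$$

By (9) and Proposition 1(iii), $h^*/h_0$ is nondecreasing. The function $h^*$ is itself nondecreasing, and $h^*(y)\le y+C\sqrt N$ for $y\ge0$.

We bound $h^*(Br)$ from below. Apply the maximal inequality to the martingale $\exp(-zR_k-z^2\tau_k/2)$, with $z=\eta/(r\max_k\sigma_k^2)$. For a large constant $B$ it shows that, with probability at least $1/2$,

$$R_k\ge-\frac{Br}2-\frac{\eta k}{2r}\qquad\text{for all }k\le m.$$

On this event, after increasing $B$ if necessary,

$$\sum_{k=1}^m\big(1-\Phi_k(Br+R_k)\big)\le\frac{4r}\eta e^{-(B/2-\eta)r}\le\frac12.$$

Hence $\mathbb E\prod_k\Phi_k(Br+R_k)\ge1/4$. This product and $\hat h(Br+R_m)$ both increase with the independent steps of the walk. Harris' inequality gives

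$$h^*(Br)\ge\tfrac14\,\mathbb E\,\hat h(Br+R_m)\ge\sqrt N/C.$$

For $Br\le y\le y'$ we conclude that

$$\frac{h_0(y')}{h_0(y)}\le\frac{h^*(y')}{h^*(y)}\le C\Big(1+\frac{y'}{\sqrt N}\Big).$$

This completes the proof of (11).

*Step 3: the cutoff.* Apply Theorem 1 at $T=1+1/\ell$. Then $1/T\le1-1/(2\ell)$, and $NTs(T)\le C\ell$ by (3) and (4). So $(\ln n)'(u)\le1-1/(4\ell)$ for $u\ge C'\ell$, with $C'$ a large constant. On $[0,C'\ell]$ the function $J$ is bounded, by (11) and $J(0)=1$. Together these give (12). ∎

## Theorem 3 and proof

**Theorem 3.** Assume (R). Then $\mathbb E\,|\ln(Z(1)/(r\ell))|\le C$ for large $N$. In particular (6) holds. Equation (5) holds as well.

*Proof.* Let $\Delta_k(T)=T\,\mathbb E\ln Z(1/T)$, computed for a subtree with $k$ levels. Note that $\Delta_k\ge0$ and

$$\Delta_N'(T)=\mathbb EH(T)\ge0,\qquad H=-\sum_ip_i\ln p_i.$$

The main task is to prove

$$\Delta_N(1)\ge\ln(r\ell)-C. \tag{13}$$

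*Step 1: $\Delta_k(T)$ is nondecreasing in $k$.* We use the steepness comparison of [18]. Superscripts indicate the value of $\lambda$. Given the energies, the best score for $\lambda=T$ has the law of $-\min_i E_i+T\ln Z+TG$. Therefore

$$\Delta_k(T)=\mathbb EM_k^T-\mathbb EM_k^0-T\,\mathbb EG.$$

Fix $z$. The function $\mathbf 1_{x\ge0}-\mathbb P(TG\le x+z)$ is upcrossing. Squaring two distribution functions preserves the sign of their difference. By Proposition 1(iii) and induction, $F_k^0(x)-F_k^T(x+z)$ is upcrossing for every $k$.

Since $z$ is arbitrary, the quantile difference $(F_k^T)^{-1}-(F_k^0)^{-1}$ is nondecreasing. For either value of $\lambda$,

$$\mathbb EM_k-\mathbb EM_{k-1}=\int_0^1(2t-1)F_k^{-1}(t)\,dt.$$

A nondecreasing function has a nonnegative integral against $2t-1$. Hence $\Delta_k\ge\Delta_{k-1}$.

*Step 2: an almost homogeneous subtree.* Put $\beta_1=1+1/r$. We claim that

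$$\Delta_N(1/\beta_1)\ge2\ln r-C. \tag{14}$$

This is trivial for $\kappa=0$, where $r=1$. For $\kappa>0$ take a subtree with $m=\lfloor\varepsilon r^2\rfloor$ levels, with $\varepsilon$ small. Put $\omega_0=1$ and $\omega_k=\beta_1\sigma_k/\theta$. Condition (R), with $(r^2/N)^\kappa=1/r$ for finite $\kappa$, gives

$$1=\omega_0\le\omega_1\le\dots\le\omega_m\le1+C/\sqrt m.$$

Write the edge variables as $\sigma_k\xi$ and sum by parts. Up to a deterministic constant, $\beta_1E_i$ equals

$$Y_i=V_m(i)+\sum_{j=1}^m\nu_jV_j(i),\qquad \nu_j=\omega_{m+1-j}-\omega_{m-j}.$$

Here $\nu_j\ge0$ and $\sum_j\nu_j\le C/\sqrt m$. Since $\mathbb E\min V_j\ge-\mathbb E\ln W_j\ge0$, (I1) yields

$$\mathbb E\min_iY_i\ge\tfrac32\ln m-C. \tag{15}$$

Next we show that $\Lambda=\ln\big(\sqrt m\sum_ie^{-Y_i}\big)$ is tight. By the maximal inequality for $W_j$, all the $V_j(i)$ are at least $-x$ with probability at least $1-e^{-x}$. On that event $\sum_ie^{-Y_i}\le e^{Cx}W_m$, so (I2) bounds $\Lambda$ from above.

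For the lower bound we use the identity

$$\mathbb E\sum_ie^{-V_m(i)}f\big(V_1(i),\dots,V_m(i)\big)=\mathbb Ef(B_1,\dots,B_m),$$

where $B_j$ is a centered Gaussian walk with step variance $\theta^2$. The mean overshoot of this walk below $-x$ is at most $\theta$. By optional stopping, the paths that stay above $-x$ and at some time exceed $z\sqrt m$ contribute at most $(x+\theta)/(z\sqrt m)$ to $\mathbb EW_m$. Paths that never exceed $z\sqrt m$ have $Y_i\le V_m(i)+Cz$. Choose $x$ large, then $z$ large, and use (I2). This bounds $\Lambda$ from below in probability.

With $G$ an independent Gumbel variable, $\Lambda+G$ is tight too. Its distribution function is log-concave by Proposition 1(i). It is at most $1/4$ at $-C$ and at least $3/4$ at $C$, so its left tail decays exponentially, uniformly in $N$. Hence $\mathbb E\Lambda\ge-C$. With (15) this gives

$$\beta_1\Delta_m(1/\beta_1)=\mathbb E\ln\sum_ie^{-Y_i}+\mathbb E\min_iY_i\ge\ln m-C.$$

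Step 1 now implies (14), because $(\ln r)/r$ is bounded. If $r=\ell$, then (13) follows from monotonicity in $T$.

*Step 3: abrupt freezing.* We claim that in this case

$$\mathbb EH(1/\beta)\ge\frac1{\beta-1+C/\sqrt N}-C\qquad(1\le\beta\le2). \tag{16}$$

Take $\lambda=T=1/\beta$. Let $i_*$ be the best leaf and let $U=TG_{i_*}$. Given the energies, $i_*$ has law $p$. Moreover $U=T(G'+\ln1/p_{i_*})$, where $G'$ is a standard Gumbel variable. Thus

$$\mathbb EH=\beta\,\mathbb EU-\mathbb EG,\qquad \mathbb EU_-\le C.$$

Put $\chi(u)=1+u_+$ and $\mu=\mathbb E\chi(U)$. Then $\mathbb EH\ge\mu-C$, so it suffices to bound $\mu$ from below.

Let $\eta_j$ be the level-$j$ edge variable above $i_*$, and now write $R_j=\eta_1+\dots+\eta_j$. As in Proposition 1(ii), the joint density of $(U,\eta_1,\dots,\eta_N)$ is proportional to

$$\exp\big(-\beta u-e^{-\beta u}\big)\prod_{j=1}^Ne^{-\eta_j^2/2\sigma_j^2}F_j(u+R_j).$$

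The marginal of $U$ is log-concave. Hence $\|U\|_2\le C\,\mathbb E|U|$, and so $\|\chi(U)\|_2\le C\mu$.

Let $\Psi_j=\sum_{l\ge j}(\ln F_l)'(U+R_l)$, so that $\Psi_j\le\Psi_1$. Integration by parts in $\eta_j$ and in $u$ gives

$$\mathbb E[\chi\eta_j]=\sigma_j^2\,\mathbb E[\chi\Psi_j],\qquad \mathbb E[\chi\Psi_1]=\mathbb E\big[\beta\chi-\beta\chi e^{-\beta U}-\chi'\big].$$

Since $\chi'+\beta\chi e^{-\beta u}\ge1$, summing over $j\le k$ yields

$$\mathbb E[\chi(U)R_k]\le\tau_k(\beta\mu-1). \tag{17}$$

Choose $k=\lfloor x_0N\rfloor$, where $A(x_0)=x_0$. Then $\tau_k=\theta^2k+O(1)\asymp N$. Because $\tau_j\ge\theta^2j$ for all $j$, the Sudakov-Fernique inequality compares this subtree with the homogeneous one. With (I1) it gives $\mathbb EM_k^0\ge\tau_k-C\ln N$. The Gaussian Poincaré inequality gives $\operatorname{Var}M_k^0\le\tau_k$.

By Proposition 1(ii), the law of $M=U+R_k$ is that of $M_k^T$ weighted by the nondecreasing function $w_k$. So $M$ stochastically dominates $M_k^T$, which in turn dominates $M_k^0+TG$. Consequently

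$$\|(\tau_k-M)_+\|_2\le C\sqrt N.$$

Insert $R_k\ge\tau_k-(\tau_k-M)_+-\chi(U)$ into (17) and use the Cauchy-Schwarz inequality. The result is

$$1\le(\beta-1)\mu+\frac{C\mu}{\sqrt N}+\frac{C\mu^2}N.$$

If $\mu\le\sqrt N$, this gives $\mu\ge1/(\beta-1+C/\sqrt N)$. If $\mu>\sqrt N$, the same bound is trivial. This proves (16).

Integrating, and using $\beta^{-2}\ge1-2(\beta-1)$, we find

$$\Delta_N(1)-\Delta_N(1/\beta_1)=\int_1^{\beta_1}\mathbb EH(1/\beta)\,\frac{d\beta}{\beta^2}\ge\ln\frac{\sqrt N}r-C.$$

Adding (14) proves (13).

*Step 4: conclusion.* By (12),

$$\mathbb EZ(1)=\int_0^\infty n(u)e^{-u}\,du\le Cr\ell.$$

So the positive part of $\ln(Z(1)/(r\ell))$ has bounded mean. By (13), so has its negative part.

Jensen's inequality and (13) also give $\mathbb EZ(1)\ge r\ell/C$. For small $\varepsilon$, (12) shows that at least half of the integral comes from $[\varepsilon\ell,\ell/\varepsilon]$. Hence $J(u')\ge1/C$ at some point $u'$ of this interval. By (11), $J\ge1/C$ on $[0,\varepsilon\ell]$. With (12) this proves (5). ∎

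## Theorem 4 and proof

**Theorem 4.** Assume (R), fix $T>0$, and let $g$ be continuous, concave, positive near $0$ and of the form (1). Then

$$S_g\asymp\begin{cases}L(N)&\text{if }T>1,\ c=1,\\ L(\ell)&\text{if }T=1,\ c=1,\\ r\ell\,L(\ell)&\text{if }T<1,\ c=T,\ d>-1.\end{cases}$$

In all other cases $S_g/N$ tends to $0$ or to $\infty$ in probability. Consequently $S_g$ is extensive if and only if $g(p)\asymp p^c(\ln1/p)^d$ as $p\to0$, with $(c,d)$ as in Table 1.

*Proof.* If $c=1$, concavity makes $L$ nondecreasing, so $d\ge0$. Concavity is not used again. The estimates below therefore also apply to the comparison functions

$$g_D(p)=p^{\min(T,1)}(1+\ln1/p)^D,\qquad D>-1.$$

*The case $T\le1$, $c=T$, $d>-1$.* With $\zeta=\ln Z(\beta)$,

$$S_g=Z(\beta)^{-T}\sum_ie^{-u_i}L(\beta u_i+\zeta). \tag{18}$$

For $T<1$ we have $Z(\beta)\ge1$, and $\mathbb EZ(\beta)\le C$ by (12). So $Z(\beta)\asymp1$. For $T=1$ we have $Z(\beta)\asymp r\ell$. In both cases $0\le\zeta\le\ell$ with probability tending to one, and we work on this event. It remains to show that the sum in (18) is $\asymp r\ell L(\ell)$.

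Potter's bounds [17] provide $\nu\in(0,1)$ and $\nu'>0$ such that, for all $u\ge0$,

$$|L(\beta u+\zeta)|\le CL(\ell)\,\psi\Big(\frac{1+u}\ell\Big),\qquad\psi(z)=z^{-\nu}+z^{\nu'}.$$

By (12),

$$\mathbb E\sum_ie^{-u_i}\psi\Big(\frac{1+u_i}\ell\Big)\le Cr\sum_{j\ge1}e^{-j/(4\ell)}\psi(j/\ell)\le Cr\ell.$$

This gives the upper bound.

For the lower bound, consider the states with $u_i\notin[\varepsilon\ell,\ell/\varepsilon]$. By (12), for large $N$ they contribute at most $Cr\ell(\varepsilon+e^{-1/(4\varepsilon)})$ to $\mathbb EZ(1)$. By Theorem 3 and Markov's inequality, the remaining states contribute at least a constant times $r\ell$ to $Z(1)$, with probability as close to one as desired if $\varepsilon$ is small. On these states $L(\beta u_i+\zeta)\asymp L(\ell)$, by the uniform convergence theorem for regularly varying functions [17].

Negative terms of $S_g$ can come only from weights $p_i$ above a fixed threshold, so their total is bounded. For $T<1$ this is negligible, since $r\ell L(\ell)\to\infty$. For $T=1$ there are no such terms with probability tending to one, since $\max_ip_i=1/Z(1)$. This gives the lower bound.

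*The case $T>1$, $c=1$.* The function $\varphi$ in (I3) is differentiable, and

$$\varphi-\beta\varphi'=\ln2\int_0^1(1-\beta^2\hat a)_+=s(T)>0.$$

The second equality holds because $A$ and its convex minorant have the same Legendre transform. For small $t$ of either sign, in probability,

$$N^{-1}\ln\sum_ip_i^{1+t}\to\varphi(\beta+t\beta)-(1+t)\varphi(\beta)=-ts(T)+o(t).$$

By Chernoff's bound, the variable $N^{-1}\ln(1/p_i)$, with $i$ drawn from $p$, concentrates at $s(T)$ with exponential tails. This holds with probability tending to one over the disorder. Potter's bounds and uniform convergence then give $S_g/L(N)\to s(T)^d$ in probability.

*The remaining cases.* If $c<\min(T,1)$, then $g\ge g_D$ near $0$ for every $D$. Thus $S_g\ge S_{g_D}-C$, and taking $D$ large gives $S_g/N\to\infty$. Otherwise $T<1$, and either $c>T$, or $c=T$ and $d\le-1$. Then $|g|\le Cg_{-1/2}$, and $S_{g_{-1/2}}\asymp r\sqrt\ell=o(N)$.

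*Extensivity.* By (4), $N=\ell^{2-\alpha}$. Also $N/(r\ell)$ equals $\ell^{1/\kappa}$ for gradual freezing and $\ell^{1/(2\kappa+1)}$ for abrupt freezing. The ratio of successive values of $\ell$ tends to one, so bounds on $L$ along this sequence extend to all large arguments. The condition $S_g\asymp N$ is therefore equivalent to $L(x)\asymp x^d$, with $c$ and $d$ as in Table 1. ∎
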